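# Complexity of local search with large neighborhoods for the *p*-median problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many facilities one step of local search must be able to exchange before the worst case for the $p$-median problem improves. For every fixed $\varepsilon\in(0,1)$, we prove tight PLS-completeness under every polynomially searchable neighborhood that is stronger than $\mathrm{FM}_1$ and retains at least $p^{\varepsilon}$ open facilities in each step. This holds for unweighted instances in four-dimensional Euclidean space, with separate sets of facilities and customers and with distances rounded up to integers. The statement becomes false if $p^{\varepsilon}$ is replaced by any function $p^{o(1)}$. We also study the descent that moves to the best solution retaining $t$ of the open facilities. For $n$ candidate facilities, its worst case number of iterations is $(n/p)^{\Theta(t)}$, provided that $c\le t<p$, $p\equiv1\pmod 4$ and $n/p\ge(2p/t)^c$ for an absolute constant $c$. The lower bound holds for all pivoting rules.

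**Keywords:** Local search; PLS-completeness; Large neighborhoods; Pivoting rules; Pseudo-Boolean functions; Error-correcting codes

## 1. Introduction

An instance of the $p$-median problem consists of a set $I$ of $n$ candidate facilities, a set $J$ of $m$ customers, service costs $g_{ij}$, and an integer $p$. A solution is a set $S\subseteq I$ of $p$ open facilities, and we minimize
$$F(S)=\sum_{j\in J}\min_{i\in S}g_{ij}.$$
We call an instance *Euclidean* if its facilities and customers are points $a_i,b_j\in\mathbb Z^4$, written in binary, and $g_{ij}=\lceil\|a_i-b_j\|\rceil$. Customers have no weights, although several may occupy one point. Rounding up preserves the triangle inequality and avoids comparisons of sums of square roots.

Alekseeva, Kochetov and Plyasunov (2008) proved that, for arbitrary matrices, the problem is tight PLS-complete under $\mathrm{FM}_1$, a very weak neighborhood consisting of one greedy swap. They obtained the same conclusion for the Swap, Kernighan–Lin and Fiduccia–Mattheyses neighborhoods. For other polynomially searchable neighborhoods stronger than $\mathrm{FM}_1$, they obtained PLS-completeness without tightness. The difference matters. Tightness gives an unconditional exponential lower bound for every pivoting rule, and it can be lost when a neighborhood is enlarged, because new moves create shortcuts. They also asked about the metric case.

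Brauer (2017a, 2017b) proved tight PLS-completeness of single swaps for metric facility location and discrete $K$-means. The dimension of his point sets grows with the instance. Manthey et al. (2024) treated single-point moves for other Euclidean clustering problems. For larger moves, Papp (2007) gave quadratic functions on which $k$-flip descent is exponential for fixed $k$. Long paths without shortcuts are also known for specially constructed functions on the hypercube (Horn et al., 1994; Rudolph, 1996). These results do not cover a common way of enlarging a $p$-median neighborhood, in which a few facilities are fixed and all the others are reoptimized.

We extend the theorem of Alekseeva et al. to all polynomially searchable neighborhoods that are stronger than $\mathrm{FM}_1$ and exchange at most $p-p^{\varepsilon}$ facilities (Theorem 1). Our instances are Euclidean, so the metric case is included. The range of neighborhoods cannot be extended to $p-p^{o(1)}$ exchanges (Corollary 3). We also determine, up to a constant factor in the exponent, the worst case length of the best improvement descent that retains $t$ facilities (Corollary 2). This second result assumes that $t$ exceeds a constant, $p\equiv1\pmod4$, and $n/p$ is at least a fixed power of $2p/t$.

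The usual encoding by two facilities per Boolean variable cannot give such results. It has $n=2p$, and then fewer than $2n$ iterations suffice once half of the facilities may be exchanged (Theorem 3). We instead represent a solution as a window sliding along a computation, arranged so that distant windows are almost disjoint.

Several ingredients have earlier sources. Alternating copies of a circuit appear in Krentel (1990) and Schäffer and Yannakakis (1991). Horn et al. (1994) lead all points outside a path to its start. Codes are used to separate the states of a path by Rubinstein (2016) and Hirahara and Ohsaka (2024). Our geometry adapts the construction of Cohen-Addad et al. (2018), who encode partial vertex cover in $\mathbb R^4$ by the moment curve and one universal facility.

Section 2 describes the neighborhoods. Section 3 realizes quadratic functions by Euclidean instances. Section 4 recalls tight reductions and introduces separating circuits, which Section 5 simulates by local search. The lower bounds are proved in Section 6 and the matching upper bounds in Section 7. Section 8 lists open questions.

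## 2. Neighborhoods

The neighborhood $\mathrm{Swap}(S)$ consists of the solutions obtained by exchanging one facility. The single member of $\mathrm{FM}_1(S)$ is obtained in two steps.

*Step 1.* Close a facility $i\in S$ that minimizes $F(S\setminus\{i\})$.

*Step 2.* Open a facility $i'\notin S$ that minimizes $F((S\setminus\{i\})\cup\{i'\})$.

Our arguments apply to any way of breaking ties in these steps.

Following Alekseeva et al. (2008), we call $N$ *stronger* than $N'$, and write $N'\preceq N$, if all $N$-optima are $N'$-optima. For example, $\mathrm{FM}_1\preceq\mathrm{Swap}$. A neighborhood is *polynomially searchable* if in polynomial time one can find a better neighbor or establish that there is none.

For $1\le t<p$, put
$$\mathrm{Keep}_t(S)=\{S'\subseteq I:\ |S'|=p,\ |S\cap S'|\ge t\}.$$
We say that $N$ *retains $t$ facilities* if $N(S)\subseteq\mathrm{Keep}_t(S)$ for all $S$.

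**Definition 1.** A neighborhood $N$ is *admissible* if it is polynomially searchable, $\mathrm{FM}_1\preceq N$, and for some fixed $\varepsilon\in(0,1)$ it retains $p^{\varepsilon}$ facilities whenever $p$ is sufficiently large.

Examples are $\mathrm{FM}_1$, Swap, and the exchange of up to a fixed number of facilities. The Kernighan–Lin and Fiduccia–Mattheyses neighborhoods are admissible if their chains stop after $p-\lceil p^{\varepsilon}\rceil$ swaps. So is the union of Swap with the solutions produced by any deterministic polynomial time heuristic that fixes $\lceil p^{\varepsilon}\rceil$ open facilities and replaces the rest.

## 3. Pseudo-Boolean functions

A function $\Phi$ on the subsets $X$ of a finite set $U$ is *quadratic* if it is given by a polynomial of degree at most two, with integer coefficients, in the indicators of the elements of $X$. We show that a Euclidean instance can reproduce its strict comparisons on every layer of the hypercube.

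**Lemma 1.** *Given a quadratic function $\Phi$ on $U=\{1,\dots,u\}$, $u\ge2$, one can construct in polynomial time a Euclidean instance with $I=U\cup\{0\}$ such that, for all $X,Y\subseteq U$:*

(i) *if $|X|=|Y|$ and $\Phi(X)<\Phi(Y)$, then $F(X\cup\{0\})<F(Y\cup\{0\})$;*

(ii) *if $Y\ne\emptyset$, then $F(X\cup\{0\})<F(Y)$.*

**Proof.** Let $y_i=0$ for $i\in X$ and $y_i=1$ otherwise. The sums $\sum_i y_i$ and $\sum_{i<j}y_iy_j$ depend only on $|X|$. After adding large multiples of them and dropping the constant term, we may assume that
$$\Phi(X)=\sum_A w_A\prod_{i\in A}y_i,\qquad 0\le w_A\le W.$$
Here $A$ ranges over the subsets of size one or two, and $W\ge u$ is an integer.

Put $\gamma(s)=(s,s^2,s^3,s^4)$, $a_0=0$, and $a_i=\gamma(i)/\|\gamma(i)\|^2$ for $i\in U$. Each polynomial $Q$ of degree at most four with $Q(0)=1$ determines a point $b=b(Q)$ by the identity $Q(s)=1-2\langle b,\gamma(s)\rangle$. For this point,
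$$\|a_i-b\|^2-\|b\|^2=\frac{Q(i)}{\|\gamma(i)\|^2},\qquad i\in U.\tag{1}$$

Let $Q_A(s)=\prod_{i\in A}(1-s/i)^2$. This polynomial vanishes on $A$ and is at least $u^{-4}$ on $U\setminus A$. The absolute values of its coefficients sum to at most $16$, and the first coordinate of $b(Q_A)$ is $\sum_{i\in A}1/i$. Hence $1/u\le\|b(Q_A)\|\le8$.

Take $\delta=W^{-C}$ for a sufficiently large integer constant $C$. Below, $O^*$ hides a fixed power of $W$ that does not depend on $C$. Compute a rational number $r_A$ within $\delta$ of $\|b(Q_A)\|$. Let $T_A$ be the polynomial of degree at most $|A|$ with
$$T_A(0)=0,\qquad T_A(i)=2w_Ar_A\|\gamma(i)\|^2\quad(i\in A).$$
Its coefficients are $O^*(1)$. Place one customer at $b_A=b(Q_A-\delta T_A)$. Then $\|b_A\|=r_A+O^*(\delta)$ and $1/(2u)\le\|b_A\|\le9$.

For $i\in U\setminus A$ we have $Q_A(i)-\delta T_A(i)>0$. By (1), this customer prefers $a_0$ to $a_i$. For $i\in A$, equation (1) gives $\|a_i-b_A\|^2=\|b_A\|^2-2\delta w_Ar_A$, and so
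$$\|a_i-b_A\|=\|b_A\|-\delta w_A+O^*(\delta^2).$$
There are at most $u^2$ sets $A$. Thus, for large $C$, the unrounded cost of $X\cup\{0\}$ equals a constant plus $\delta\Phi(X)$, with error at most $\delta/4$. This cost is at most $9u^2$.

Add $20u^6$ customers at the origin. They pay nothing if facility $0$ is open. Otherwise they pay at least $10u^2$, since $\|a_i\|\ge1/(2u^4)$ for $i\in U$.

Finally, multiply all coordinates by a common multiple $\Lambda$ of their denominators with $\Lambda\delta>2m$. It can be chosen with polynomially many digits. The unrounded differences in (i) and (ii) now exceed $m$, whereas rounding adds between $0$ and $m$ to each total cost. □

## 4. Local search problems

A local search problem belongs to PLS if polynomial time algorithms produce an initial solution, recognize and evaluate solutions, and find a better neighbor whenever one exists (Johnson et al., 1988). A PLS-reduction consists of a polynomial time map on instances and a polynomial time map $g$ that translates solutions back and takes local optima to local optima.

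The *transition graph* of an instance has an arc from each solution to each of its better neighbors. Its *height* is the maximum, over all solutions, of the distance to the nearest reachable local optimum.

**Definition 2** (Schäffer and Yannakakis, 1991). A PLS-reduction is *tight* if every constructed instance has a set $R$ of solutions with the following properties.

1. All local optima lie in $R$.
2. Given a solution $s$ of the original instance, one can find $S\in R$ with $g(S)=s$ in polynomial time.
3. If a directed path from $S\in R$ to $S'\in R$ has no internal node in $R$, then $g(S)=g(S')$ or $g(S)\to g(S')$ is an arc of the original transition graph.

A problem in PLS is *tight PLS-complete* if every problem in PLS has a tight reduction to it. Conditions 1–3 imply that a tight reduction does not decrease the height.

We describe computations by circuits over finite alphabets. A *circuit* has nodes $1,\dots,L$, and node $v$ takes values in a nonempty set $D_v\subseteq\{0,\dots,q-1\}$. The first $k$ nodes are inputs. Every other node is a gate, whose value is a function, given by a table, of at most $d$ earlier nodes. These nodes are its *arguments*. A *state* is an input vector $x$, and $x[v]$ denotes the resulting value of node $v$.

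A circuit also has distinct output gates $o_1,\dots,o_k$ with $D_{o_j}=D_j$, and nonnegative integer weights $\omega_v$. The successor and the cost of a state are
$$\sigma(x)=(x[o_1],\dots,x[o_k]),\qquad \kappa(x)=\sum_v\omega_vx[v].$$
A state is *terminal* if $\kappa(\sigma(x))\ge\kappa(x)$.

**Definition 3.** A circuit is *$\tau$-separating* if any two distinct states give equal values to at most $\tau$ nodes.

Note that all nodes are counted, including the intermediate gates. The next lemma uses a Reed–Solomon code and groups its symbols into tuples, in the spirit of Alon et al. (1992).

**Lemma 2.** *Fix $\varepsilon\in(0,1)$. A Boolean circuit with two arguments per gate can be extended in polynomial time, without changing $\sigma$ or $\kappa$, to a $\tau$-separating circuit with*
$$6\tau+2\le L^{\varepsilon},\qquad q\le L,\qquad d=\lceil3/\varepsilon\rceil.$$

**Proof.** Let the given circuit have $L_0\ge2$ nodes, and choose a prime $\ell$ with $L_0^d\le\ell\le2L_0^d$. For each $a\in\mathbb F_\ell$, compute $\sum_{j=1}^kx_ja^{j-1}$ with at most $k$ new gates. For each $d$-tuple of field elements, add one gate whose value encodes the corresponding $d$ evaluations. All new gates have weight zero, and $q=\ell^d\le L$.

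Distinct states agree on fewer than $k$ evaluations, and hence on fewer than $k^d$ tuples. So they agree on at most $L_0+k\ell+k^d\le(k+2)\ell\le\ell^2$ nodes. With $\tau=\ell^2$ we have $6\tau+2\le\ell^3\le L^{\varepsilon}$. □

## 5. Simulation of a circuit

**Lemma 3.** *Given a $\tau$-separating circuit, one can construct a Euclidean instance with $p=4L+1$ and at most $4pq^{2d+2}$ facilities, in time polynomial in $q^d$ and the length of the circuit description. The instance has a polynomially recognizable set $R$ of solutions, and each $S\in R$ has a polynomially computable state $\xi(S)$, such that:*

(a) *every $\mathrm{FM}_1$-optimum belongs to $R$ and has a terminal state;*

(b) *for each state $x$, a solution $S\in R$ with $\xi(S)=x$ can be found in polynomial time;*

(c) *if $S\in R$ and $S'$ is any solution with $F(S')\le F(S)$, then $S'\in R$ and $\kappa(\xi(S'))\le\kappa(\xi(S))$;*

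(d) *if $S,S'\in R$ and $|S\cap S'|\ge6\tau+2$, then $\sigma^i(\xi(S))=\sigma^j(\xi(S'))$ for some $i,j\in\{0,1,2\}$.*

**Proof.** The idea is to evaluate the circuit repeatedly and to keep open the facilities that record the most recent operations. A step closes the oldest record and opens the next one. An inconsistent solution is improved through a special reset facility.

*Items and windows.* Put $P=4L$. Take six copies of the circuit, with variables $Z_{r,v}\in D_v$ for $r\in\mathbb Z_6$ and $1\le v\le L$. Identify the input variable $Z_{r+1,j}$ with the output variable $Z_{r,o_j}$.

Arrange $3P$ positions on a cycle and divide it into six consecutive *rounds*, indexed by $\mathbb Z_6$. The $2L$ positions of each round carry the labels
$$1,1,2,2,\dots,L,L.$$
Two positions with the same round and label are *twins*.

An *item* consists of a position, say in round $r$ with label $v$, and an assignment to the variables $Z_{r,w}$ and $Z_{r+1,w}$, where $w$ ranges over $v$ and its arguments. If $v$ is a gate, the assignment must satisfy its equation in both copies. There are at most $12Lq^{2d+2}$ items.

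Two distinct items *conflict* if they have the same position, if their cyclic distance is at least $P$, or if they give different values to a variable. A *window* is a conflict-free set of $P$ items.

Consider a conflict-free set $X$ of $P$ or $P-1$ items. Measure their positions from one of them, by integers in $(-P,P)$. Two positions with difference between $P$ and $2P-2$ would conflict, so all positions lie in an arc of $P$ positions. Consequently, either $X$ fills an arc, or it fills an arc of $P$ positions except for one interior hole. The twin of such a hole is occupied.

The *main round* $r$ of $X$ is the first round that begins in this arc. The *offset* of $X$ is the number of positions in the arc that precede round $r$. It is at most $2L-1$. Thus the arc contains all of round $r$ and meets no rounds other than $r-1,r,r+1$.

The items of round $r$ assign all variables of copies $r$ and $r+1$, and satisfy all their gate equations. The input $x$ of copy $r$ is the *state* of $X$. We claim the following.

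(∗) Every value assigned by $X$ to a variable $Z_{r+j,v}$, $j\in\{0,1,2\}$, equals $\sigma^j(x)[v]$.

This is immediate for $j=0,1$ and for the inputs of copy $r+2$. The gates of copy $r+2$ receive values in $X$ only from items of round $r+1$. The labels of these items form an initial segment of $1,\dots,L$, so (∗) follows by induction on $v$.

We also need a completion property.

(∗∗) Every conflict-free set of $P-1$ items extends to a window. If the set fills an arc, the new item can be placed just after this arc.

Indeed, a hole can be filled with the assignment of its twin. If there is no hole, the next position lies in round $r+1$. We give it the values determined by $\sigma(x)$ and $\sigma^2(x)$, which creates no conflict by (∗).

*The objective function.* For any state $x$, evaluate copies $0,1,2$ on $x,\sigma(x),\sigma^2(x)$ and fill rounds $0$ and $1$ with the resulting items. This gives a window with state $x$. Fix one window $X^*$.

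Let $U$ consist of all items, one *reset* element $\rho$, and $P$ *spare* elements. For $X\subseteq U$, let $\mathrm{con}(X)$ count its conflicting pairs, $\mathrm{sp}(X)$ its spare elements, and $\mathrm{out}(X)$ its items outside $X^*$. Define
$$\mu(X)=2\,\mathrm{con}(X)+\begin{cases}1,&\rho\in X,\\2\,\mathrm{sp}(X),&\rho\notin X,\end{cases}$$
$$\nu(X)=\begin{cases}\mathrm{sp}(X)+2\,\mathrm{out}(X),&\rho\in X,\\0,&\rho\notin X.\end{cases}$$

Let $\Delta(X)$ count the pairs of items of $X$ at cyclic distance exactly $P-1$. Let $\varphi_r(X)$ count its items at the first position of round $r$. For an item $i$ in round $r(i)$ with label $v$, let $\lambda_i$ be $\omega_v$ times the value that $i$ gives to $Z_{r(i),v}$. Put
$$\Psi(X)=\sum_{\text{items }i\in X}\Big[1-\varphi_{r(i)}(X)+L\lambda_i\big(\varphi_{r(i)}(X)-\varphi_{r(i)-1}(X)\big)\Big].$$

Suppose that a conflict-free set $X$ of items fills an arc of $P$ or $P-1$ positions and has state $x$. An item before the main round contributes $1$, an item $i$ of the main round contributes $L\lambda_i$, and a later item contributes $0$. Since each label occurs twice in a round,
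$$\Psi(X)=\mathrm{offset}(X)+2L\kappa(x).\tag{2}$$

The functions $\mu,\nu,\Delta,\Psi$ are quadratic. Let $K$ be an integer greater than twice the sum of the absolute values of all their coefficients. Then
$$\Phi=K^3\mu+K^2\nu+K\Delta+\Psi$$
compares sets in the lexicographic order of $(\mu,\nu,\Delta,\Psi)$.

Apply Lemma 1 to $\Phi$ and put $p=P+1$. The number of facilities is at most $12Lq^{2d+2}+P+2\le4pq^{2d+2}$. Let $R$ consist of the sets $X\cup\{0\}$ with $X$ a window, and let $\xi(X\cup\{0\})$ be the state of $X$. Property (b) has already been shown.

*Property (c).* Every window has $(\mu,\nu,\Delta)=(0,0,1)$, and every other $P$-subset of $U$ has $\mu\ge1$. Let $S=X\cup\{0\}\in R$ and $F(S')\le F(S)$. By Lemma 1, $S'=X'\cup\{0\}$ with $\Phi(X')\le\Phi(X)$. Hence $X'$ is a window and $\Psi(X')\le\Psi(X)$. Offsets lie between $0$ and $2L-1$, so (2) gives (c).

*Property (d).* The two windows share at least $6\tau+1$ items, which lie in at most three rounds. Some round $r^*$ therefore contains shared items with at least $\tau+1$ different labels. By (∗), for each such label $v$ the value of $Z_{r^*+1,v}$ equals both $\sigma^i(\xi(S))[v]$ and $\sigma^j(\xi(S'))[v]$, where $i,j\in\{0,1,2\}$ do not depend on $v$. The circuit is $\tau$-separating, so these two states coincide.

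*Property (a).* If $0\notin S$, then opening $0$ in Step 2 improves $S$, by Lemma 1(ii). Now let $S=X\cup\{0\}$. By Lemma 1, Step 1 leaves a set $Y\cup\{0\}$, where $Y$ minimizes $\Phi$ among the $(P-1)$-subsets of $X$. Unless $X$ is a window with a terminal state, we find an element $i'\in U\setminus X$ with $\Phi(Y\cup\{i'\})<\Phi(X)$. By Lemma 1(i), Step 2 then produces a solution better than $S$.

1. *$X$ is not a window and $\rho\notin X$.* There is a conflict or a spare element, so $\mu(Y)\le\mu(X)-2$. Adding $\rho$ increases $\mu$ by at most one.

2. *$\rho\in X$ and $\mathrm{con}(X)\ge1$.* Again $\mu(Y)\le\mu(X)-2$. Removing $\rho$ would lower $\mu$ by at most one, so $\rho\in Y$. Some spare element lies outside $X$, and adding it leaves $\mu$ unchanged.

3. *$\rho\in X$, $\mathrm{con}(X)=0$ and $\mathrm{sp}(X)\ge1$.* Removing $\rho$ gives $\mu\ge2$, while all other removals keep $\mu=1$. So $\rho\in Y$. If $\mathrm{out}(X)\ge1$, then $\nu(Y)=\nu(X)-2$, and we add a spare element outside $X$. Otherwise $\nu(Y)=\nu(X)-1$, and we add an item of $X^*\setminus X$. In both cases $\mu$ remains $1$ and $\nu$ becomes $\nu(X)-1$.

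4. *$\rho\in X$ and $\mathrm{con}(X)=\mathrm{sp}(X)=0$.* Only the removal of $\rho$ lowers $\mu$. By (∗∗), $Y$ extends to a window, which has $\mu=0<\mu(X)$.

5. *$X$ is a window whose state $x$ is not terminal.* All removals keep $\mu=\nu=0$, and only the removal of an end item gives $\Delta=0$. Removing the last item leaves (2) unchanged. Removing the first item lowers a positive offset by one. If the offset is zero, this removal changes it to $2L-1$ and changes the state to $\sigma(x)$. Then (2) also decreases, because $\kappa(\sigma(x))\le\kappa(x)-1$. Thus Step 1 removes the first item, and $\Psi(Y)<\Psi(X)$. By (∗∗), we can append an item at a position unused by $X$. The resulting window has the offset and state of $Y$, so it is better than $X$.

These cases prove (a). □

## 6. The worst case complexity

We can now prove the main result.

**Theorem 1.** *For every admissible neighborhood $N$, the $p$-median problem under $N$ is tight PLS-complete, even when restricted to unweighted Euclidean instances in dimension four.*

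**Proof.** Membership in PLS follows from polynomial searchability. For hardness, we slow down the descent of a given problem, so that a jump allowed by Lemma 3(d) covers at most one of its moves.

Take an instance of any problem in PLS. After changing the sign and adding a constant if necessary, we may assume that a nonnegative integer function $f$ is minimized. Encode solutions by bit strings of a common length, and read every invalid string as the initial solution $s_0$. If $s$ is not locally optimal, let $s^+$ be the better neighbor returned by the search algorithm.

A state is a pair $(s,j)$, where $s$ is a string and $j\in\{0,1,2,3\}$. Define
$$\sigma(s,j)=\begin{cases}(s,j-1),&j>0,\\(s^+,3),&j=0\text{ and }s\text{ is not locally optimal},\\(s,0),&\text{otherwise}.\end{cases}$$
The function $\pi(s,j)=4f(s)+j$ strictly decreases whenever $\sigma$ changes the state. Put $\kappa(x)=\pi(\sigma^2(x))$.

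A Boolean circuit for $\sigma$ and the binary digits of $\kappa$ can be built in polynomial time. The digits receive powers of two as weights. Apply Lemma 2 with the exponent $\varepsilon$ of $N$, and then Lemma 3. By adding idle gates at the outset, we make $p$ large enough for Definition 1. Every move of $N$ then retains at least $p^{\varepsilon}\ge6\tau+2$ facilities.

For $S\in R$, let $g(S)$ be the solution recorded in $\sigma^2(\xi(S))$. For other solutions put $g(S)=s_0$.

An $N$-optimum $S$ is an $\mathrm{FM}_1$-optimum. By Lemma 3(a), it lies in $R$, and its state $x$ satisfies $\pi(\sigma^3(x))\ge\pi(\sigma^2(x))$. Hence $\sigma^2(x)$ is a fixed point of $\sigma$, and $g(S)$ is locally optimal. So we have a PLS-reduction satisfying Condition 1 of Definition 2. Condition 2 follows from Lemma 3(b), applied to the state $(s,3)$.

Finally, consider an arc $S\to S'$ with $S\in R$. By Lemma 3(c), $S'\in R$, so Condition 3 needs to be checked only for single arcs. Put $z=\sigma^2(\xi(S))$ and $z'=\sigma^2(\xi(S'))$. Lemma 3(c) gives $\pi(z')\le\pi(z)$. By Lemma 3(d), both states belong to $\{y,\sigma(y),\sigma^2(y)\}$ for some $y$. Since $\pi$ decreases with every change of state,
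$$z'\in\{z,\sigma(z),\sigma^2(z)\}.$$
Two applications of $\sigma$ change the recorded solution at most once. Therefore $g(S')=g(S)$ or $g(S')=g(S)^+$. □

The *standard local optimum problem* asks for the solution at which local descent stops, given its starting point. The class PLS contains problems of exponential height and problems for which this task is PSPACE-complete. Tight reductions transfer both properties (Schäffer and Yannakakis, 1991; Yannakakis, 1997).

**Corollary 1.** *For every admissible neighborhood, local descent on Euclidean instances needs exponentially many iterations in the worst case, whatever the pivoting rule. The corresponding standard local optimum problem is PSPACE-complete.*

The exponent in Corollary 1 is an unspecified power of the input length. We next construct a family with the optimal order of the exponent. It needs a counter whose separation parameter is linear in $k$.

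We use the following theorem of Spielman (1996). There is a constant $\beta\in(0,1/2]$ such that, for every $k$, some circuit with $O(k)$ two-argument gates computes a map $\{0,1\}^k\to\{0,1\}^w$, $w=O(k)$, under which the images of distinct messages differ in at least $\beta w$ places. (Message lengths between those of his codes are handled by padding.) We follow this code by random gates. A similar composition is used by Druk and Ishai (2014).

**Lemma 4.** *There are integer constants $c_0\ge3$ and $d$ with the following property. Let $k\ge1$, let $L\ge c_0k$, and let $q\ge(L/k)^2$ be a power of two. Then there is a $c_0k$-separating circuit with parameters $L,k,q,d$ whose states are the $k$-digit numbers in base $q$, with*
$$\sigma(x)=\max\{x-1,0\},\qquad\kappa(x)=x.$$

**Proof.** Subtraction with borrows computes $\sigma$ with $O(k)$ gates of at most three arguments. The input weights $1,q,\dots,q^{k-1}$ give $\kappa$.

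Repeat the outputs of Spielman's circuit so that $w\ge16k$, and apply it in parallel to each bit position of the $k$ digits. This takes $O(k)$ gates over an alphabet of size $q$. Its $w$ output gates form layer $0$. Distinct states agree on at most $(1-\beta)w$ of them. The circuit so far has at most $L$ nodes if $c_0$ is large.

Append layers of $w$ gates, truncating the last one, until there are $L$ nodes. Each new gate has $d$ arguments in the preceding layer. We choose the wiring so that every set of $z\le(1-\beta)w$ nodes of a layer contains all arguments of at most $z/2$ gates of the next layer. For independent uniform arguments, this requirement fails with probability at most
$$\sum_{1\le z\le(1-\beta)w}\binom wz\binom w{\lceil z/2\rceil}\Big(\frac zw\Big)^{dz/2}\le\sum_{z\ge1}\Big(2\mathrm e^2(1-\beta)^{d/2-2}\Big)^z<1$$
when $d$ is a large constant. We use one such wiring between all consecutive layers.

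Let each appended gate compute a linear combination of its arguments over $\mathbb F_q$, with independent uniform coefficients. For two distinct states, call such a gate *accidental* if they agree on its value but differ on some argument. Given all earlier coefficients, this happens with probability at most $1/q$. Hence the probability that some pair of states has $4k$ or more accidental gates is at most
$$q^{2k}\binom L{4k}q^{-4k}\le\Big(\frac{\mathrm eL}{4k\sqrt q}\Big)^{4k}<1.$$
Fix coefficients for which no pair has that many.

For two distinct states, let $z_j$ count the agreements in layer $j$, and let $\alpha_j$ count its accidental gates. If $z_{j-1}\le(1-\beta)w$, then
$$z_j\le z_{j-1}/2+\alpha_j\le(1-\beta)w/2+4k\le(1-\beta)w.$$
By induction this holds for all $j\ge1$. Summing the first inequality gives $\sum_{j\ge1}z_j\le z_0+8k=O(k)$. The circuit has only $O(k)$ other nodes, so it is $c_0k$-separating for a suitable constant $c_0$. □

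**Theorem 2.** *There is an absolute constant $c$ with the following property. Suppose that the integers $t,p,n$ satisfy*
$$c\le t<p,\qquad p\equiv1\pmod4,\qquad n/p\ge(2p/t)^c.\tag{3}$$
*Then there is a Euclidean instance with at most $n$ facilities and description length $n^{O(1)}$, together with a solution $S_0$, for which the following holds. If a sequence of solutions $S_0,S_1,\dots,S_h$ ends in an $\mathrm{FM}_1$-optimum and*
$$|S_{i-1}\cap S_i|\ge t,\qquad F(S_i)\le F(S_0)\qquad(1\le i\le h),$$
*then $h\ge(n/p)^{t/c}$.*

The sequence may contain uphill moves, and there is no limit on the time spent choosing a move.

**Proof.** Put $L=(p-1)/4$ and $k=\lfloor(t-2)/(6c_0)\rfloor$. For large $c$,
$$k\ge\frac t{12c_0},\qquad L\ge c_0k,\qquad 6c_0k+2\le t.$$
Let $q$ be the largest power of two with $4pq^{2d+2}\le n$. Since $n/p\ge(2p/t)^c\ge2^c$, a large $c$ also ensures that
$$q\ge(n/p)^{1/(4d+4)}\ge(3c_0p/t)^2\ge(L/k)^2.$$
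Apply Lemmas 4 and 3, and choose $S_0\in R$ with state $q^k-1$.

By Lemma 3(c), every $S_i$ lies in $R$. By Lemma 3(d), consecutive states differ by at most two. The only terminal state is zero, so Lemma 3(a) gives $\xi(S_h)=0$. As $q\ge9$, we obtain
$$h\ge\frac{q^k-1}2\ge q^{k/2}\ge(n/p)^{t/(24c_0(4d+4))}.$$
It remains to take $c\ge24c_0(4d+4)$. □

## 7. Pivoting rules

The *best improvement* rule always moves to a cheapest neighbor. A packing argument bounds its number of iterations. The two estimates below are the classical packing and Johnson-type bounds for constant weight codes, applied to the solutions on a descent path.

**Theorem 3.** *For any cost matrix and $1\le t<p$, best improvement descent under $\mathrm{Keep}_t$ stops after fewer than $2(\mathrm en/p)^t$ iterations. If $n/p\le p/t$, it stops after fewer than $2n$ iterations.*

**Proof.** Let $S_0,\dots,S_h$ be the path. If $j\ge i+2$, then $S_j$ is cheaper than the best neighbor $S_{i+1}$ of $S_i$. Hence $|S_i\cap S_j|<t$. No $t$-subset of $I$ therefore lies in two solutions with even indices, and
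$$\lfloor h/2\rfloor+1\le\binom nt\Big/\binom pt\le(\mathrm en/p)^t.$$

Now let $t\le p^2/n$. Subtract $p/n$ from every coordinate of the incidence vectors of the solutions with even indices. The resulting vectors lie in a space of dimension $n-1$ and have pairwise inner products $|S_i\cap S_j|-p^2/n<0$. Such a space contains at most $n$ vectors with this property. Thus $\lfloor h/2\rfloor+1\le n$. □

The second estimate shows that Theorem 2 needs a lower bound on $n/p$ in terms of $p/t$. Since $\mathrm{FM}_1\preceq\mathrm{Keep}_t$, Theorems 2 and 3 together give the following.

**Corollary 2.** *Under (3), the worst case number of iterations of best improvement descent with the neighborhood $\mathrm{Keep}_t$, over instances with at most $n$ facilities, is $(n/p)^{\Theta(t)}$. The lower bound holds on Euclidean instances and for every pivoting rule.*

For example, take $t=\lceil p/100\rceil$ and let $n$ be a sufficiently large constant multiple of $p$. A descent that optimally replaces up to 99% of the open facilities in each step still needs $2^{\Omega(n)}$ steps.

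Finally, the bound $p^{\varepsilon}$ in Definition 1 is sharp. No complexity assumption is needed for this.

**Corollary 3.** *Let $t(p)=p^{o(1)}$ be an integer function with $1\le t(p)<p$ for $p\ge2$. There is a polynomially searchable neighborhood that is stronger than $\mathrm{FM}_1$ and retains $t(p)$ facilities, under which the $p$-median problem is not tight PLS-complete.*

**Proof.** Put $N(S)=\mathrm{Swap}(S)$ if $S$ is Swap-optimal or $p=1$, and $N(S)=\mathrm{Keep}_{t(p)}(S)$ otherwise. This neighborhood has the same local optima as Swap and can be searched by examining single swaps. By Theorem 3, its transition graphs have height $2^{n^{o(1)}}$.

Counting down from $2^k-1$ to zero is a problem in PLS of height $2^k-1$. A tight reduction would produce instances of at least this height with $n\le k^{O(1)}$, which is impossible for large $k$. □

## 8. Conclusions

Tight PLS-completeness of the $p$-median problem extends from $\mathrm{FM}_1$ to every stronger polynomially searchable neighborhood that retains a fixed positive power of $p$ facilities, and this threshold is sharp. It holds already for rounded Euclidean distances in dimension four. In the range (3), the number of retained facilities determines the exponent in the worst case length of the descent, up to a constant factor.

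We have not determined this constant factor. Our construction also uses four dimensions and separate sets of facilities and customers. It would be interesting to know whether the same bounds for neighborhoods that exchange almost all facilities hold in lower dimension, or when $I=J$.

## References

Alekseeva, E., Kochetov, Y., Plyasunov, A., 2008. Complexity of local search for the *p*-median problem. European Journal of Operational Research 191, 736–752.

Alon, N., Bruck, J., Naor, J., Naor, M., Roth, R.M., 1992. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. IEEE Transactions on Information Theory 38, 509–516.

Brauer, S., 2017a. Complexity of single-swap heuristics for metric facility location and related problems. In: CIAC 2017, LNCS 10236, pp. 116–127.

Brauer, S., 2017b. A technical report on PLS-completeness of single-swap for unweighted metric facility location and K-means. arXiv:1704.05641.

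Cohen-Addad, V., de Mesmay, A., Rotenberg, E., Roytman, A., 2018. The bane of low-dimensionality clustering. In: SODA 2018. arXiv:1711.01171.

Druk, E., Ishai, Y., 2014. Linear-time encodable codes meeting the Gilbert–Varshamov bound and their cryptographic applications. In: ITCS 2014.

Hirahara, S., Ohsaka, N., 2024. Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. In: STOC 2024.

Horn, J., Goldberg, D.E., Deb, K., 1994. Long path problems. In: Parallel Problem Solving from Nature III, LNCS 866, pp. 149–158.

Johnson, D.S., Papadimitriou, C.H., Yannakakis, M., 1988. How easy is local search? Journal of Computer and System Sciences 37, 79–100.

Krentel, M.W., 1990. On finding and verifying locally optimal solutions. SIAM Journal on Computing 19, 742–749.

Manthey, B., Morawietz, N., van Rhijn, J., Sommer, F., 2024. Complexity of local search for Euclidean clustering problems. In: ISAAC 2024, LIPIcs 322, article 48.

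Papp, D., 2007. On the complexity of local search in unconstrained quadratic binary optimization. arXiv:math/0701184.

Rubinstein, A., 2016. Settling the complexity of computing approximate two-player Nash equilibria. In: FOCS 2016.

Rudolph, G., 1996. How mutation and selection solve long path problems in polynomial expected time. Evolutionary Computation 4, 195–205.

Schäffer, A.A., Yannakakis, M., 1991. Simple local search problems that are hard to solve. SIAM Journal on Computing 20, 56–87.

Spielman, D.A., 1996. Linear-time encodable and decodable error-correcting codes. IEEE Transactions on Information Theory 42, 1723–1731.

Yannakakis, M., 1997. Computational complexity. In: Aarts, E., Lenstra, J.K. (Eds.), Local Search in Combinatorial Optimization. Wiley, Chichester.
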